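# On Optimal Sizing of Storage Devices under Stochastic Market Prices: Locking onto Commensurate Designs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Exact threshold policies for a storage device are usually derived by assuming that its charging rate, discharging rate and capacity are multiples of a common unit. We ask whether an owner who chooses these ratings would ever violate this assumption.**

**We consider a price-taking device with conversion losses and no self-discharge, facing nonnegative prices over an infinite horizon. The discharging rate is given, and the charging rate and capacity are bought at linear costs. For i.i.d. prices with finite mean, we show that for almost every cost vector the optimal device, if one is built, has commensurate ratings. On bounded ranges of designs, the denominators obey an exponential tail bound that is uniform in the discount factor and depends on the price law only through its mean. For average profit and i.i.d. prices that allow arbitrage, we determine exactly which designs are optimal on an open set of costs. Where the capacity exceeds the sum of the rates, the optimal charging rate is then a complete devil's staircase. The almost-everywhere result extends to correlated, uniformly integrable prices under discounting, or under a price cap that is reached with conditional probability bounded away from zero.**

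## I. Introduction

A storage asset earns its revenue by moving energy from cheap periods to expensive ones. How much it earns depends on its operating policy and on three ratings fixed at construction: charging rate, discharging rate and energy capacity. In technologies such as compressed air and hydrogen storage, these belong to different pieces of equipment and are paid for separately.

The theory of optimal operation is simplest when the ratings are commensurate. The value function is then piecewise linear on a fixed lattice, and a finite list of price thresholds describes the policy. Commensurability looks like a mere convenience, since it fails for almost every triple of real numbers. The ratings of an asset, however, are the outcome of an optimization. It is therefore natural to ask which ratings that optimization selects.

Operation and sizing have both been studied widely. In [1], Kefayati and Baldick obtain a threshold recursion for a lossless device with equal rates and a capacity divisible by the rate. Faghih *et al.* [2] give a similar recursion and bound the long-run value. Secomandi [3] treats unequal rates and obtains a lattice structure when the ratings have a common divisor. Xu *et al.* [4] derive the marginal value recursion with losses and evaluate it on a grid. On the investment side, Bitar *et al.* [5] prove concavity of the profit in the ratings for storage paired with wind, and Zachary [6] dimensions the three ratings separately. Biggar and Hesamzadeh [7] characterize optimal investment under i.i.d. uncertainty without rate limits. Girard [8] computes exact piecewise linear value functions over finite horizons and uses them for sizing. Over a finite horizon, piecewise linearity places an optimal design at a rational vertex, but the bound on its denominator grows with the horizon. To our knowledge, the structure of optimal designs over an infinite horizon has not been determined.

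In this paper we show that optimal designs lock onto commensurate ratings. For i.i.d. prices this happens for almost every vector of linear costs, with a bound on the denominators that is free of the discount factor. For average profit and i.i.d. prices that allow arbitrage, we identify all designs that attract an open set of costs. We also prove the almost-everywhere statement for two classes of correlated prices.

Several ideas from other areas are relevant. Shapiro and Wardi [9] showed that convex steady-state performance functions of queues can have a dense set of kinks. Complete devil's staircases are known in ground state problems [10] and in ergodic optimization [11]. Our passage from approximation to exact locking uses an isolation argument in the style of [12], [13]. The capacity threshold in our characterization comes from the same cycle as the periodicity theorem of Fine and Wilf [14].

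Section II sets up the model and the sizing problem. Section III states and discusses the results, and Section IV lists open directions. The proofs are in the appendices.

## II. System Model

We use the device model of [1], with rates measured on the storage side. Time is slotted, and the operator is a price taker. The prices $\pi_t\ge0$ are uniformly integrable and adapted to a filtration $(\mathcal F_t)$, and we put $\bar\pi=\sup_t\mathbb E\pi_t>0$. We call the prices i.i.d. if they have a common law and $\pi_t$ is independent of $\mathcal F_{t-1}$.

After observing $\mathcal F_t$, the operator chooses the next State of Charge (SoC) $x_{t+1}$ subject to

$$x_0=0,\qquad 0\le x_{t+1}\le C,\qquad -b\le x_{t+1}-x_t\le a. \tag{1}$$

With loss factors $0<\eta^-\le1\le\eta^+$, a unit of SoC costs $\beta_t=\pi_t/\eta^-$ and sells for $\sigma_t=\pi_t/\eta^+\le\beta_t$. A change $\Delta$ in the SoC therefore earns

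$$g_t(\Delta)=\sigma_t(-\Delta)^+-\beta_t\Delta^+, \tag{2}$$

which is concave in $\Delta$. We take the discharging rate as given and choose units so that $b=1$. A *design* is a pair $z=(a,C)\in[0,\infty)^2$.

Let $\alpha\in(0,1]$ be the discount factor, and let $J_T(z)$ be the maximum of $\mathbb E\sum_{t<T}\alpha^tg_t(x_{t+1}-x_t)$ over policies. The value per slot is

$$v(z)=\begin{cases}(1-\alpha)\lim_T J_T(z),&\alpha<1,\\ \lim_T J_T(z)/T,&\alpha=1.\end{cases} \tag{3}$$

For $\alpha=1$ we assume that the limit exists, as it does for i.i.d. prices (Lemma 2).

The function $v$ is nondecreasing, and averaging policies shows that it is concave. At most $\min(1,C)$ units are sold per slot, and at most $at$ units in the first $t$ slots. Hence

$$0\le v\le\bar\pi\min(1,C),\qquad v\le Ma+\sup_t\mathbb E(\pi_t-M)^+\quad\text{for every }M>0.$$

In particular, $v$ is continuous and vanishes on both axes.

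Given amortized costs $c=(c_a,c_C)\in(0,\infty)^2$, the owner solves

$$\max_z\ \Phi(z),\qquad \Phi(z)=v(z)-c\cdot z. \tag{4}$$

An optimal design exists. It is either $(0,0)$ or has $a,C>0$. We write $\Omega(z)$ for the set of costs for which $z$ is optimal. It is convex, since it consists of the supergradients of $v$ at $z$ with positive entries.

**Definition 1.** A design is *commensurate of order* $q$ if $a=p/q$ and $C=r/q$, where $p,q$ are coprime positive integers and $r\ge0$ is an integer. It is *resonant* if, in addition, $r\ge p+q-1$.

In physical terms, a design is resonant if the rates have a greatest common divisor $w$, the capacity is a multiple of $w$, and $C\ge a+b-w$. The devices of [1] are those with $p=q=1$.

For i.i.d. prices and $a,C>0$, Lemma 2 provides a concave, nondecreasing, Lipschitz function $h$ on $[0,C]$ with $h(0)=0$ and

$$v+h(x)=\mathbb E\max_y\{g_t(y-x)+\alpha h(y)\}, \tag{5}$$

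where $y$ ranges over the feasible successors of $x$. We fix any such $h$. The right derivative $m=\alpha h'$ is the *marginal value* of stored energy, and its levels determine the operator's price thresholds.

## III. Optimal Sizing of Storage Assets

We first treat i.i.d. prices, then give a converse, and finally turn to correlated prices. To state quantitative bounds, for integers $\kappa\ge2$ and $n\ge1$ we set

$$D=[1/\kappa,\kappa]\times[0,n],\qquad N=\kappa(n+\kappa)^2 .$$

**Theorem 1.** *Consider the system (1)–(4) with i.i.d. prices and any $\alpha\in(0,1]$.*

*(a) For every cost vector outside a set of Hausdorff dimension at most one, the optimal design is unique, and it is either $(0,0)$ or resonant.*

*(b) There is an absolute constant $A$ such that, for all $\kappa$, $n$ and every integer $q_0\ge1$, the costs having an optimal design in $D$ that is not commensurate of order at most $q_0$ lie in a set of area at most*

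$$A\,\bar\pi^2N^{14}\,2^{-q_0/(8N)}. \tag{6}$$

Appendix I contains the proof.

Thus a divisibility assumption of the kind made in [1] holds automatically for almost every optimally sized device, once unequal rates are allowed. For such a device, a recursion with $r=qC$ marginal values per stage is exact (Lemma 1). The constants in (6) are crude. What matters is that they involve neither the discount factor, nor the losses, nor the shape of the price law.

The mechanism is as follows. The jumps of $m$ are generated at the two ends of the SoC range, and are carried inward by a random walk with steps $-a$ and $+1$. Concavity forces the drift of this walk to be nondecreasing in its position. It therefore leaves the range after at most $N$ steps on average, for every price law. As a result, integer relations among the ratings with large coefficients have an exponentially small effect on $v$.

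Theorem 1 does not say which resonant designs actually occur. For average profit, all of them do. We say that i.i.d. prices *allow arbitrage* if $\operatorname{ess\,sup}\sigma_t>\operatorname{ess\,inf}\beta_t$.

**Theorem 2.** *Let $\alpha=1$, and let the prices be i.i.d. and allow arbitrage.*

*(a) For a design with $a,C>0$, the set $\Omega(z)$ has nonempty interior if and only if $z$ is resonant.*

*(b) Let $U$ be the set of costs having an optimal design with $C>a+1$. On $U$, the optimal charging rate is unique and is a continuous function of the costs. This function takes every positive rational value and is locally constant at almost every point of $U$.*

*(c) If $a$ is irrational and $C\ge a+1$, then $m$ is a pure jump function whose jumps are dense in $(0,C)$. If $z=(p/q,r/q)$ is commensurate with $r\ge1$, then $m$ has at most $r$ levels.*

Appendix II contains the proof.

Theorems 1 and 2 describe the whole cost plane. Up to a set of dimension at most one, it is tiled by the region where nothing is built and by one convex region of positive area for each resonant design. The list of these designs is the same for every price law that allows arbitrage. Part (b) says that the optimal charging rate is a complete devil's staircase, even when the price law has a smooth density.

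Part (c) shows that commensurability is a real restriction for a device that is simply given. A generic device with $C\ge a+1$ has infinitely many marginal value levels, while almost every optimally sized device has finitely many.

We now drop independence and stationarity.

**Theorem 3.** *Consider the system (1)–(4) with arbitrarily correlated prices. The conclusion of Theorem 1(a) holds in each of the following cases.*

*(a) $\alpha<1$.*

*(b) $\alpha=1$, the limit in (3) exists, and there are constants $\pi_{\max}$ and $\delta>0$ such that $\pi_t\le\pi_{\max}$ and $\mathbb P(\pi_t=\pi_{\max}\mid\mathcal F_{t-1})\ge\delta$ for all $t$.*

Appendix III contains the proof.

Case (a) covers discounted Markov models such as that of [1], provided the prices are nonnegative and uniformly integrable. Case (b) covers, for example, finite Markov chains with positive transition probabilities.

Some assumption is needed when $\alpha=1$. Take a lossless device and an irrational $\omega\in(1/3,1/2)$, and toss a fair coin before time zero. On heads, let $\pi_t=\lfloor(t+1)\omega\rfloor-\lfloor t\omega\rfloor$. On tails, repeat six zeros followed by three ones. Counting purchases and sales gives

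$$v(a,C)\le\tfrac12\min\{\omega,(1-\omega)a\}+\tfrac1{18}\min\{C,3\}.$$

Equality holds at $a_*=\omega/(1-\omega)$ and $C=3$. On heads one uses $x_t=(1+a_*)(t\omega-\lfloor t\omega\rfloor)$, and on tails one cycles fully. So the irrational design $(a_*,3)$ is optimal whenever $c_a\le(1-\omega)/2$ and $c_C\le1/18$.

## IV. Conclusion and Future Directions

We studied the ratings chosen by the owner of a price-taking storage device under linear investment costs. For i.i.d. prices, and for the correlated prices of Theorem 3, the owner chooses commensurate ratings for almost every cost vector at which a device is built. For average profit and i.i.d. prices that allow arbitrage, we identified exactly the designs that are chosen on open sets of costs.

We have no lower bound matching (6), so the true growth of the typical order with the capacity remains open. The converse in Theorem 2 is proved only for average profit and i.i.d. prices. It would also be interesting to know whether locking survives self-discharge, which destroys the lattice structure used here.

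## Appendix I – Proof of Theorem 1

We show that $v$ is exponentially close to a function that is affine on the cells of a rational line arrangement. An isolation argument then turns this approximation into exact locking.

### A. Preliminaries

Let $W$ be concave and Lipschitz on $[0,C]$, with right derivative $m$. Since $\sigma_t\le\beta_t$,

$$\max_y\{g_t(y-x)+W(y)\}=W(x)+\int_x^{x+a}(m-\beta_t)^++\int_{x-1}^x(\sigma_t-m)^+ . \tag{7}$$

Here and below, such integrands are set to zero outside $[0,C)$. At most one of the two integrals is positive.

The right derivative of (7) at $y\in[0,C)$ is

$$\Psi_t(m)(y)=\max\Big\{m(y+a),\ \min\big\{\beta_t,\ \max\{m(y),\ \min\{\sigma_t,m(y-1)\}\}\big\}\Big\}, \tag{8}$$

where, in this formula only, $m=+\infty$ on $(-\infty,0)$ and $m=-\infty$ on $[C,\infty)$. For horizon $T$, let $m_t$ be the marginal value of the energy held after slot $t$. Dynamic programming gives the familiar recursion (compare [1], [4])

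$$m_{T-1}=0,\qquad m_{t-1}=\alpha\,\mathbb E[\Psi_t(m_t)\mid\mathcal F_{t-1}]. \tag{9}$$

Evaluating (7) at $x=0$ in every slot gives

$$J_T=\sum_{t<T}\alpha^t\,\mathbb E\int_0^a(m_t-\beta_t)^+ . \tag{10}$$

Let $\Lambda_K$ be the set of affine forms

$$\ell(z)=\epsilon C+j-ka,\qquad \epsilon\in\{0,1\},\quad j,k\in\{0,\dots,K\}.$$

Let $\mathcal A_K$ be the family of lines $\epsilon C+ka=j$, where $\epsilon\in\{0,1\}$, $j$ and $k$ are integers, $|k|\le K$ and $(\epsilon,k)\neq(0,0)$. A *cell* is a component of the complement of these lines. We use three facts.

- On a cell of $\mathcal A_K$, the forms in $\Lambda_K$ take distinct values in a fixed order.
- If $K\ge\kappa$, then $D$ is a union of closed cells.
- Every vertex of $\mathcal A_K$ in $D$ is commensurate of order at most $2K$. Indeed, at the intersection of two of the lines, $ka\in\mathbb Z$ for some $1\le k\le2K$, and $C\in\mathbb Z+\mathbb Za$.

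**Lemma 1.** *For any prices, the $t$-th term of (10) is affine in $z$ on each cell of $\mathcal A_K$ whenever $K\ge T-t$. If $z$ is commensurate of order $q$, then each $m_t$ is constant between consecutive points of $\frac1q\mathbb Z$, and some optimal $T$-slot policy stays in $\frac1q\mathbb Z$.*

*Proof.* By backward induction in (8) and (9), $m_t(y)$ depends on $(y,z)$ only through the set of forms $\ell\in\Lambda_{T-1-t}$ with $\ell(z)\le y$. On a cell, the integral in (10) is therefore a combination of lengths $\min(\ell',a)-\min(\ell,a)$, with coefficients independent of $z$. These lengths are affine, because $\ell-a$, $\ell'-a$ and $0$ belong to $\Lambda_K$.

For commensurate $z$, all forms take values in $\frac1q\mathbb Z$. From a lattice state, the objective in (7) is then piecewise linear with lattice breakpoints, on an interval with lattice endpoints. It has a lattice maximizer. ∎

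### B. The stationary marginal value

In Subsections B and C the prices are i.i.d. Given $m$, define

$$\phi(y)=\mathbb E(m(y)-\beta_t)^+,\qquad \psi(y)=\mathbb E(\sigma_t-m(y))^+$$

on $[0,C)$, and extend both by zero. Put $\rho=(1-\alpha)/\alpha$. By (7), equation (5) reads

$$v+(1-\alpha)h(x)=\int_x^{x+a}\phi+\int_{x-1}^x\psi . \tag{11}$$

Taking right derivatives, we get

$$\rho\,m(y)+\phi(y)-\psi(y)=\phi(y+a)-\psi(y-1),\qquad 0\le y<C. \tag{12}$$

**Lemma 2.** *For $a,C>0$ and $\alpha\in(0,1]$, the limit (3) exists and (5) has a solution as described in Section II. Every such solution satisfies $\psi\le\bar\pi$ and $\phi\le\bar\pi(1+1/a)$.*

*Proof.* We begin with the bounds. Since $m\ge0$, we have $\psi\le\bar\pi$. Equation (11) at $x=0$ gives $a\phi(a)\le v\le\bar\pi$. Then (12) at $y=0$ gives $\phi(0)\le\phi(a)+\psi(0)\le\bar\pi(1+1/a)$.

For $\alpha<1$, equations (8) and (9) give $0\le m_t\le\alpha\bar\pi/(1-\alpha)$. The discounted value function $J(x)$ is thus concave, nondecreasing and Lipschitz, and $h=J-J(0)$ solves (5).

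The bound $m\le\phi(0)+\mathbb E\beta_t$ is uniform in $\alpha$. By the Arzelà–Ascoli theorem, $(v,h)$ converges along a sequence $\alpha\uparrow1$ to a solution of (5) with $\alpha=1$. Iterating that equation gives $J_T=Tv+O(1)$. ∎

On $(0,C)$, define the nonnegative measures

$$\mu=-dm,\qquad \mu_\phi=-d\phi,\qquad \mu_\psi=d\psi,\qquad \nu=\mu_\phi+\mu_\psi .$$

By the chain rule for monotone functions, $\mu_\phi=f_\phi\mu$ and $\mu_\psi=f_\psi\mu$. Here $f_\phi(y)$ and $f_\psi(y)$ are the averages of $\mathbb P(\beta_t\le s)$ and $\mathbb P(\sigma_t>s)$ over $s\in[m(y),m(y-)]$, or their values there if the interval is a point.

The function $f_\phi$ is nonincreasing and $f_\psi$ is nondecreasing. Hence

$$\theta=\frac{f_\phi}{f_\phi+f_\psi},$$

with $\theta=1/2$ where both vanish, is nonincreasing. Moreover, $\mu_\phi=\theta\nu$.

Let $\Pi$ be the kernel of the walk that moves from $y$ to $y-a$ with probability $\theta(y)$, moves to $y+1$ otherwise, and is killed on leaving $(0,C)$. Taking Stieltjes measures in (12) gives

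$$\rho\mu+\nu=\nu\Pi+\nu_0, \tag{13}$$

where $\nu_0$ is the restriction to $(0,C)$ of an atom of mass $\phi(C-)$ at $C-a$ and an atom of mass $\psi(0)$ at $1$. These atoms come from the jumps of $\phi$ at $C$ and of $\psi$ at $0$.

**Lemma 3.** *Let $z\in D$ with $C>0$, let $K\ge1$, and put $Z_K=\{\ell(z):\ell\in\Lambda_K\}$. Then*

$$(\rho\mu+\nu)\big((0,C)\setminus Z_K\big)\le 4\kappa\bar\pi\,2^{-K/(2N)}. \tag{14}$$

*Proof.* The drift $d(y)=1-(1+a)\theta(y)$ of the walk is nondecreasing. So there is $y_0\in[0,C]$ with $(y-y_0)d(y)\ge0$ on $(0,C)$. The second moment of a step is $a+(1-a)d(y)$. Consequently, the function

$$f(y)=\Big(y-y_0-\frac{1-a}2\Big)^2$$

increases in one step by $2(y-y_0)d(y)+a\ge a$ in expectation.

Up to and including its exit time $\tau$, the walk stays in $(-a,C+1)$, where $f\le(C+(1+a)/2)^2\le(n+\kappa)^2$. Optional stopping gives $\mathbb E\tau\le(n+\kappa)^2/a\le N$ from every starting point. Markov's inequality gives $\mathbb P(\tau>2N)\le1/2$, and the Markov property then gives

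$$\mathbb P(\tau>K)\le2\cdot2^{-K/(2N)} .$$

Iterating (13) yields

$$\rho\mu+\nu\le\nu\Pi^K+\sum_{k<K}\nu_0\Pi^k .$$

The last sum is supported on $Z_K$. By Lemma 2, the mass of $\nu$ is at most $\bar\pi(2+\kappa)\le2\kappa\bar\pi$. Together with the bound on $\tau$, this proves (14). ∎

### C. The value is nearly affine on cells

**Lemma 4.** *For $K\ge\kappa$, on each closed cell of $\mathcal A_K$ in $D$, the function $v$ is within $2N\bar\pi\,2^{-K/(2N)}$ of an affine function.*

*Proof.* Fix a cell $\Gamma$ and a design $z_0\in\Gamma$. Let $m,\phi,\psi,\mu,\nu$ be the objects above for $z_0$. Let $\varepsilon$ be the right side of (14) with $K-1$ in place of $K$.

List the forms of $\Lambda_{K-1}$ with values in $[0,C]$ as $0=\ell_0<\dots<\ell_M=C$. This list is the same throughout $\Gamma$. For $z\in\Gamma$, define a trial marginal value by

$$m^z(y)=m(\ell_i(z_0))\qquad\text{for }\ \ell_i(z)\le y<\ell_{i+1}(z).$$

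It is nonincreasing. Let $h^z(x)=\alpha^{-1}\int_0^xm^z$, and let $\phi^z,\psi^z$ correspond to $m^z$.

By (7), the Bellman residual of $h^z$ for the design $z$ is

$$R^z(x)=\mathbb E\max_y\{g_t(y-x)+\alpha h^z(y)\}-h^z(x)=\int_x^{x+a}\phi^z+\int_{x-1}^x\psi^z-(1-\alpha)h^z(x).$$

Its right derivative is

$$s^z(y)=\phi^z(y+a)-\phi^z(y)+\psi^z(y)-\psi^z(y-1)-\rho\,m^z(y).$$

First take $z=z_0$. The functions $m^{z_0},\phi^{z_0},\psi^{z_0}$ differ from $m,\phi,\psi$ by at most the masses of $\mu,\mu_\phi,\mu_\psi$, respectively, outside $Z_{K-1}$. By (12) and (14), $|s^{z_0}|\le2\varepsilon$.

Now let $z\in\Gamma$ be arbitrary. The value $s^z(y)$ depends only on the position of $y$ among the forms $\ell_i$, $\ell_i-a$ and $\ell_i+1$. These belong to $\Lambda_K$, so their order is the same at $z$ as at $z_0$. Hence $s^z$ takes the same values as $s^{z_0}$, and

$$|R^z(x)-R^z(0)|\le2n\varepsilon\qquad(0\le x\le C).$$

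Since $h^z(0)=0$, iterating the monotone Bellman operator from $h^z$ gives $\min R^z\le v(z)\le\max R^z$, both for $\alpha<1$ and for $\alpha=1$. Finally, $R^z(0)=\int_0^a\phi^z$ is affine in $z$ on $\Gamma$, as in Lemma 1.

Thus $v$ is within $2n\varepsilon\le16n\kappa\bar\pi\,2^{-K/(2N)}$ of an affine function on $\Gamma$, and by continuity on its closure. Since $N\ge8n\kappa$, the lemma follows. ∎

### D. From approximation to locking

The next two lemmas hold for any prices. If an optimal design lies in $D$, then it has $C>0$ and $c\cdot z\le v(z)\le\bar\pi\min(1,C)$. Therefore $c$ lies in the rectangle

$$\mathcal B=[0,\kappa\bar\pi]\times[0,\bar\pi].$$

Below, $A$ denotes absolute constants that may change from line to line.

**Lemma 5.** *Let $G>0$ and $H\ge1$. Suppose that for every $K\ge\kappa$, the function $v$ is within $\varepsilon_K=G\,2^{-K/H}$ of an affine function on each closed cell of $\mathcal A_K$ in $D$. Then there are sets $E_K\subset\mathcal B$ with the following properties.*

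*(i) If $K_0\ge\kappa$ and $c\in\mathcal B\setminus\bigcup_{K\ge K_0}E_K$, then $\Phi$ has a unique maximizer on $D$, and it is commensurate of order at most $2K_0$.*

*(ii) The area of $\bigcup_{K\ge K_0}E_K$ is at most $A\bar\pi GN^3H^{10}2^{-K_0/(2H)}$.*

*(iii) The set $\limsup_KE_K$ has Hausdorff dimension at most one.*

*Proof.* Let $\mathcal R_k$ be the set of commensurate designs in $D$ of order at most $k$. It has at most $2\kappa nk^3\le Nk^3$ points, at mutual distance at least $k^{-2}$. Define $E_K$ as the set of $c\in\mathcal B$ for which two distinct points $w,w'\in\mathcal R_{2K+2}$ satisfy

$$|\Phi(w)-\Phi(w')|\le2K\varepsilon_K .$$

The set $E_K$ is covered by at most $N^2(2K+2)^6$ strips of width $u_K=4K(2K+2)^2\varepsilon_K$. Each strip meets $\mathcal B$ in length at most $2\kappa\bar\pi$. So $E_K$ has area at most $A\bar\pi GN^3K^92^{-K/H}$. Using $K^92^{-K/(2H)}\le AH^9$ and summing gives (ii).

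For large $K$, each strip is covered within $\mathcal B$ by $O(1/u_K)$ discs of radius $u_K$. The series $\sum_KK^6u_K^{s-1}$ converges for every $s>1$, which gives (iii).

For (i), write any $z\in D$ as a convex combination $\sum_u\lambda_uu$ of the vertices of a closed cell of $\mathcal A_K$ that contains it. These vertices lie in $\mathcal R_{2K}$, and the hypothesis gives

$$\Phi(z)\le\sum_u\lambda_u\Phi(u)+2\varepsilon_K . \tag{15}$$

For $K\ge K_0$, let $w_K$ maximize $\Phi$ on $\mathcal R_{2K}$. By (15),

$$0\le\Phi(w_{K+1})-\Phi(w_K)\le2\varepsilon_K .$$

Both points lie in $\mathcal R_{2K+2}$ and $c\notin E_K$, so they coincide. Hence $w_K=w$ is independent of $K$, and $w\in\mathcal R_{2K_0}$.

Suppose that $z\in D$ has $\Phi(z)\ge\Phi(w)$. Every point $u\ne w$ of $\mathcal R_{2K}$ has $\Phi(u)<\Phi(w)-2K\varepsilon_K$. By (15), these points carry total weight at most $1/K$. Thus $|z-w|\le\operatorname{diam}(D)/K$ for all $K\ge K_0$, and $z=w$. ∎

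**Lemma 6.** *If $z=(p/q,r/q)$ is commensurate with $1\le r\le p+q-2$, then $\Omega(z)$ is contained in a line.*

*Proof.* On $\{0,\dots,p+q-1\}$, the edges $\{i,i+p\}$ and $\{i,i+q\}$ form a single cycle, namely the orbit of $i\mapsto i+p \pmod{p+q}$. Their restriction to $\{0,\dots,r\}$ is therefore a forest. So there is a function $\xi$ on $\{0,\dots,r\}$ with

$$\xi(0)=0,\qquad \xi(i+p)-\xi(i)=1,\qquad \xi(i+q)-\xi(i)=0$$

whenever the arguments are in range. Put $d=(1,\xi(r))$.

For small $|s|$, the map $i/q\mapsto i/q+s\xi(i)$ is increasing and sends $0,C$ to $0,C+s\xi(r)$. It turns full charging steps into steps of size $a+s$, preserves full discharging steps, and keeps all shorter steps feasible. It therefore maps the optimal lattice policy of Lemma 1 to a feasible policy for $z+sd$, whose profit is affine in $s$. The permitted range of $s$ does not depend on $T$. Hence

$$v(z+sd)+v(z-sd)\ge2v(z).$$

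For $c\in\Omega(z)$ we also have $v(z\pm sd)\le v(z)\pm s\,c\cdot d$. Both of these must be equalities, which determines $c\cdot d$. ∎

### E. Completion of the proof

By Lemma 4, Lemma 5 applies with $G=2N\bar\pi$ and $H=2N$. For $q_0\ge2\kappa$, taking $K_0=\lfloor q_0/2\rfloor$ gives part (b). For $q_0<2\kappa$, the area of $\mathcal B$ already satisfies (6) if $A$ is large enough.

For part (a), remove the sets $\limsup_KE_K$ for all pairs $(\kappa,n)$, and remove the countably many lines of Lemma 6. The removed set has dimension at most one.

For any remaining $c$, either $(0,0)$ is the only optimal design, or some optimal design $z$ is interior to one of the rectangles $D$. In the second case, $z$ is the unique maximizer on $D$ and is commensurate, by Lemma 5(i). Concavity makes it the unique global maximizer, and Lemma 6 makes it resonant. ∎

## Appendix II – Proof of Theorem 2

Here $\alpha=1$, so $\rho=0$. Since the prices allow arbitrage, repeatedly buying $\min(a,1,C)$ units at a low price and selling them at a high one shows that $v>0$ whenever $a,C>0$.

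**Lemma 7.** *If $a,C>0$, then $\psi(0)>0$ and $\phi(C-)>0$.*

*Proof.* Equation (11) at $x=0$ and at $x=C$ gives $\phi(0)>0$ and $\psi(C-)>0$.

Suppose that $\psi(0)=0$. If $y\in[0,C)$ and $m(y)=m(0)$, then $\psi(y)=\psi(y-1)=0$. So (12) gives $\phi(y+a)=\phi(y)=\phi(0)>0$, and in particular $y+a<C$. The function $s\mapsto\mathbb E(s-\beta_t)^+$ is strictly increasing where it is positive, so $m(y+a)=m(0)$. By induction $ka<C$ for all $k$, which is impossible.

Suppose that $\phi(C-)=0$. If $y\in(0,C]$ and $m(y-)=m(C-)$, then left limits in (12) give $\psi((y-1)-)=\psi(C-)>0$. Hence $y-1>0$ and $m((y-1)-)=m(C-)$. By induction $C-k>0$ for all $k$, which is again impossible. ∎

An *excursion* of $z$ is a nonempty sequence of steps $+a$ and $-1$ that starts and ends in $\{0,C\}$ and has all its intermediate points in $(0,C)$.

**Lemma 8.** *Let $a,C>0$, and suppose that $z$ has an excursion from $\epsilon C$ to $\epsilon'C$ with $k$ charging steps. Then there is $\lambda>0$ such that, for all sufficiently small $d=(d_a,d_C)$,*

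$$2v(z)-v(z+d)-v(z-d)\ge\lambda\,|kd_a+(\epsilon-\epsilon')d_C| . \tag{16}$$

*Proof.* Let $h$ and $m$ belong to $z$. Call a slot *low* if $\beta_t\le m(C-)-\gamma$, and *high* if $\sigma_t\ge m(0)+\gamma$. By Lemma 7, there are $\gamma,\delta>0$ such that each of these events has probability at least $\delta$.

Let $x^\pm_t$ be optimal $T$-slot trajectories for $z^\pm=z\pm d$, driven by the same prices. Their average $x_t$ is feasible for $z$. Define its Bellman slack

$$s_t=\max_y\{g_t(y-x_t)+h(y)\}-g_t(x_{t+1}-x_t)-h(x_{t+1})\ge0 .$$

By (5), the concavity of $g_t$, and $h\ge h(0)=0$,

$$\mathbb E\sum_{t<T}s_t\le Tv(z)-\tfrac12\big(J_T(z^+)+J_T(z^-)\big). \tag{17}$$

The *greedy move* of a design is $x\mapsto\min(x+a,C)$ in a low slot and $x\mapsto\max(x-1,0)$ in a high slot. In such a slot, let $e_t$ and $e_t^\pm$ be the distances of $x_{t+1}$ and $x_{t+1}^\pm$ from the greedy moves of their own designs.

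The objective in the definition of $s_t$ has slope at least $\gamma$ in a low slot and at most $-\gamma$ in a high slot. Thus $e_t\le s_t/\gamma$. Furthermore, the low move is the largest feasible successor and is concave in $(x,z)$. The high move is the smallest feasible successor and is convex. In both cases,

$$\tfrac12(e_t^++e_t^-)\le e_t\le s_t/\gamma . \tag{18}$$

Form a word of low and high slots as follows. Start with more than $C$ highs if $\epsilon=0$, or with more than $C/a$ lows if $\epsilon=1$. Then follow the excursion, with a low for each charging step and a high for each discharging step. Let $L$ be the length of the word and $j$ the number of discharging steps in the excursion.

For $z'=(a',C')$ near $z$, the greedy moves along this word send every SoC to the same point

$$F(z')=\begin{cases}\max(\epsilon C'+ka'-j,\ 0),&\epsilon'=0,\\ \min(\epsilon C'+ka'-j,\ C'),&\epsilon'=1.\end{cases}$$

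At $z'=z$ the two arguments of the maximum or minimum agree. Therefore

$$\Big|F(z)-\tfrac12\big(F(z^+)+F(z^-)\big)\Big|=\tfrac12|kd_a+(\epsilon-\epsilon')d_C| . \tag{19}$$

Greedy moves are 1-Lipschitz in the SoC. After a block of slots that spells the word, the three trajectories are thus within $\sum e_t$ of $F(z)$ and within $\sum e_t^\pm$ of $F(z^\pm)$, respectively. Since $x_t$ is the average of $x_t^\pm$, inequality (18) bounds the left side of (19) by $(2/\gamma)\sum s_t$, summed over the block.

Each of $\lfloor T/L\rfloor$ disjoint blocks spells the word with probability at least $\delta^L$. Insert this in (17), divide by $T$, and let $T\to\infty$. This gives (16) with $\lambda=\gamma\delta^L/(2L)$. ∎

*Part (a).* If $z$ is not resonant, then $\Omega(z)$ has zero area by Theorem 1(a).

Let $z=(p/q,r/q)$ be resonant, and consider the directed graph on $\{0,\dots,r\}$ with steps $+p$ and $-q$. Any $p+q$ consecutive vertices form a directed cycle. Since $r\ge p+q-1$, the graph is strongly connected.

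Shortest paths from $0$ to $r$ and from $r$ to $0$ give excursions, with $k_1\ge1$ and $k_2\ge0$ charging steps respectively. The corresponding forms in (16) are

$$k_1d_a-d_C\qquad\text{and}\qquad k_2d_a+d_C,$$

and they are linearly independent.

Replace $d$ by $sd$ in (16), divide by $s$, and let $s\downarrow0$. The left side tends to $\max c\cdot d-\min c\cdot d$, where $c$ ranges over the supergradients of $v$ at $z$. This convex set therefore has positive width in every direction, so it has nonempty interior. Supergradients are nonnegative because $v$ is nondecreasing. The interior thus lies in $(0,\infty)^2$, and hence in $\Omega(z)$.

*Part (b).* Suppose that $c\in U$ has two optimal designs with different charging rates. We may take one of them to satisfy $C>a+1$. Then $v$ is affine on the segment joining them.

The relative interior of this segment contains a design with $C>a+1$ and rational $a=p/q$. The cycle of length $p+q$ through $0$ is an excursion of this design, with $k=q$ and $\epsilon=\epsilon'=0$. By (16), $v$ is not affine along the segment, a contradiction. So the optimal rate is unique.

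Optimal designs are locally bounded in $c$, and their limits are optimal. This gives continuity. Every positive rational rate occurs, by part (a) with $r>p+q$. By Theorem 1(a), almost every point of $U$ lies in one of countably many convex sets $\Omega(z)$, whose boundaries have zero area. The rate is constant on the interior of each of them.

*Part (c).* By Lemma 7, $f_\phi$ and $f_\psi$ are positive on $(0,C)$. Hence $\mu$ and $\nu$ have the same null sets, and $0<\theta<1$. By Lemma 3, $\mu$ is concentrated on the countable set $\bigcup_KZ_K$, so $m$ is a pure jump function. For commensurate $z$ this set lies in $\frac1q\mathbb Z$, which leaves at most $r$ levels.

Now let $a$ be irrational and $C\ge a+1$. By (13), $\nu\ge\nu_0\Pi^k$ for every $k$, and $\nu_0$ has an atom at $1$. So every point that can be reached from $1$ by steps $-a$ and $+1$ within $(0,C)$ is a jump of $m$.

Stepping by $-a$ when $y>a$, and by $+1$ otherwise, is an irrational rotation of a circle of length $a+1$. The orbit of $1$ avoids $0$ and is dense in $(0,a+1)$. Further steps of $+1$ give a dense subset of $(0,C)$. ∎

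## Appendix III – Proof of Theorem 3

Subsection E of Appendix I derives Theorem 1(a) from Lemmas 5 and 6 alone. It therefore suffices to verify the hypothesis of Lemma 5 on each rectangle $D$, for some $G$ and $H$.

*Part (a).* A policy can idle after $K$ slots, and its expected revenue in any later slot is at most $\bar\pi$. Hence

$$0\le v-(1-\alpha)J_K\le\bar\pi\alpha^K .$$

By Lemma 1, $J_K$ is affine on each cell of $\mathcal A_K$, as required.

*Part (b).* We may assume $\delta<1$. Put $\sigma_{\max}=\pi_{\max}/\eta^+$. Formula (8) shows that $\Psi_t$ is nonexpansive in the supremum norm, and that it preserves the bounds $0\le m\le\sigma_{\max}$. In a slot with $\pi_t=\pi_{\max}$, it reduces to

$$\Psi_t(m)(y)=\begin{cases}\sigma_{\max},&y<1,\\ m(y-1),&y\ge1.\end{cases}$$

Consider solutions $m$ and $\tilde m$ of (9) for two horizons, and suppose that $|m_t-\tilde m_t|\le\varepsilon$ everywhere, almost surely. The same bound then holds at all earlier times. We claim that

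$$|m_{t-j}(y)-\tilde m_{t-j}(y)|\le(1-\delta^j)\,\varepsilon\qquad\text{for }y<j .$$

This follows by induction on $j$. With conditional probability at least $\delta$, the next price is the cap. On that event, the difference after applying $\Psi$ is zero if $y<1$, and at most $(1-\delta^{j-1})\varepsilon$ if $1\le y<j$. Otherwise it is at most $\varepsilon$.

Since $C\le n$, the difference contracts by the factor $1-\delta^n$ every $n$ slots.

In (10), replace each $m_t$ by the marginal value for horizon $\min(T,t+K)$. By Lemma 1, every term becomes affine on each cell of $\mathcal A_K$. Each term changes by at most

$$n\,\pi_{\max}\,(1-\delta^n)^{\lfloor(K-1)/n\rfloor}.$$

So $J_T/T$ is within this distance of an affine function on each cell, uniformly in $T$. These affine functions are uniformly bounded on the cell, and a subsequence converges. The same estimate therefore holds for $v$, and it decays exponentially in $K$. ∎
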